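# EQUIVARIANT LAYERS FOR HETEROGENEOUS HYPERGRAPHS: A PROOF FROM ONE MATRIX ENTRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Relations among entities of several types are stored as tensors, and a layer acting on them should commute with relabelling the entities of each type. The main theorem of *Equivariant Heterogeneous Graph Networks* says that all such linear layers are built from diagonal extraction, pooling, broadcasting and diagonal placement. Earlier arguments classify the equivariant maps by set partitions, and then count operations or change basis. We give a direct proof that needs none of these steps. A nonzero equivariant matrix cannot be orthogonal to all the operations: a nonzero entry involving the fewest nodes specifies an operation to which it is not orthogonal. The proof covers all tensor orders, all numbers of types and all numbers of nodes.

## 1 INTRODUCTION

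A bibliographic database links AUTHORS, PUBLICATIONS and VENUES, and each kind of link gives an array with one axis per participant. The order in which the AUTHORS are listed carries no information. A neural network should therefore answer a reordering of its input with the same reordering of its output. Summing along an axis, copying along a new axis, and reading or writing a diagonal all behave in this way.

Theorem 6.1 of *Equivariant Heterogeneous Graph Networks* (Anonymous; hereafter EHGN) says that these operations suffice to build every equivariant linear map. In this paper we derive that theorem from one observation. The position of a matrix entry is a list of nodes. Reading those nodes as free variables gives a pooling and broadcasting operation. The inner product of a matrix with this operation is the sum of its entries over all substitutions for the variables.

Suppose the matrix is equivariant, and start from a nonzero entry with as few distinct nodes as possible. Substitutions that merge nodes contribute zero, and all the others contribute the entry we started from. The sum therefore cannot vanish.

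We state the graph case in Section 3 and the general theorem in Section 4. Appendix A contains the complete proof, whose only outside tool is orthogonal projection in a finite-dimensional real vector space.

## 2 RELATED WORK

### 2.1 Pooling and Broadcasting Layers

Maron et al. (2018) describe the equivariant maps for one node type by the *orbit basis*, which has one matrix for each pattern of equalities among the indices. Graham et al. (2019) and Rybin et al. (2023) treat several types. Implementations by pooling and broadcasting appear in Albooyeh et al. (2019) and Pan & Kondor (2022). Zhou et al. (2024) write these operations for several types by giving names to groups of indices, a device we also use.

EHGN counts its operations with an identity between Stirling and Bell numbers, and compares the result with a dimension formula of Maron et al. To deduce spanning from this count, one also needs linear independence, which fails when a type has few nodes (Appendix B). Godfrey et al. (2023) noted the need for an independence argument in the similar count of Pan & Kondor.

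### 2.2 Partition Algebras and Homomorphism Counts

The simplest complete proof we know comes from the partition algebra (Jones, 1994; Halverson & Ram, 2005, Theorem 3.6; Comes & Ostrik, 2011, §2). Pearce-Crump (2022) connects this theory to neural networks. The closest work to ours is Godfrey et al. (2023, Theorem 5.4 and Appendix C), who carry it through to pooling and broadcasting for one node type. This route has four steps:

1. Classify the orbits of matrix positions by set partitions, obtaining the orbit basis.
2. Attach a *diagram matrix* to each partition, and expand it in the orbit basis using the refinement order.
3. Invert this triangular system, or deduce independence from it and compare dimensions.
4. Factor each diagram matrix into the elementary operations.

A folklore variant replaces steps 2 and 3. It writes an orbit indicator as a product of factors $\delta$ and $1-\delta$, expands, and identifies each monomial with a diagram through its connected components.

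Our proof keeps step 4 and replaces steps 1–3 by the evaluation of one inner product, Eq. (4). It uses no orbit basis, order on partitions, inversion or dimension count. Every operation it uses is read off an existing matrix entry, so partitions with more blocks than available nodes never arise. Multiple node types need no additional argument.

The ingredients are classical. Our matrices $T^{b,a}$ are typed diagram matrices, or equivalently homomorphism matrices of edgeless bi-labelled graphs (Mančinska & Roberson, 2019). Separating injective maps from maps that identify points is the idea behind the homomorphism counting argument of Lovász (1967). The choice of a minimal entry exploits the triangularity of step 3 from the dual side, and Godfrey et al. likewise choose a minimal partition to prove independence. Our contribution is to make this choice directly among the entries of an orthogonal residual, so that the triangular system never has to be constructed.

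## 3 THE SETTING

### 3.1 Notation

The nodes form a finite set $\mathbb V=\mathbb V_1\sqcup\dots\sqcup\mathbb V_d$, where $\mathbb V_i$ holds the $n_i$ nodes of type $i$. A *typed set* is a finite set whose elements each carry a type in $\{1,\dots,d\}$. Every subset of $\mathbb V$ is a typed set. For a typed set $S$, let
$$\mathbb I(S)=\{\text{type-preserving maps } S\to\mathbb V\}.$$
These maps need not be injective. A *tensor with axes* $S$ is a real array indexed by $\mathbb I(S)$. When $S$ is empty, it is a scalar.

We regard a hyperedge type $\mathrm r=\langle r(1),\dots,r(m)\rangle$ as the typed set $\{1,\dots,m\}$ in which $j$ has type $r(j)$. Thus $\mathbb I(\mathrm r)=\mathbb V_{r(1)}\times\dots\times\mathbb V_{r(m)}$, and the tensors with axes $\mathrm r$ form the space $\mathbb R^{n_{r(1)}\times\dots\times n_{r(m)}}$. Ordinary edge types have $m=2$. Juxtaposition denotes composition, so $fx$ is the tuple obtained by applying $f$ to each node of the tuple $x$.

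### 3.2 Equivariance in Terms of Matrix Entries

A type-preserving permutation $\pi$ of $\mathbb V$ acts on tensors by $(\pi\mathbf X)_{\pi x}=\mathbf X_x$. A linear map $L$ from tensors with axes $\mathrm r$ to tensors with axes $\mathrm r'$ is *equivariant* if it commutes with every such $\pi$. Write $(L\mathbf X)_y=\sum_xL_{y,x}\mathbf X_x$. Testing on the standard basis shows that equivariance is the condition
$$L_{\pi y,\pi x}=L_{y,x}\qquad\text{for all }\pi,\ x\in\mathbb I(\mathrm r),\ y\in\mathbb I(\mathrm r').\tag{1}$$
We use the inner product $\langle L,M\rangle=\sum_{y,x}L_{y,x}M_{y,x}$.

**Example 1.** *Let types 1, 2, 3 be AUTHOR, VENUE, PUBLICATION, and take $\mathrm r=\langle1,2\rangle$ and $\mathrm r'=\langle3,1\rangle$. An equivariant matrix has one value $\alpha$ where the input and output AUTHOR coincide, and one value $\beta$ elsewhere. These entries involve three and four nodes respectively.*

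*Suppose the matrix is orthogonal to the operation that sums over VENUES and copies over PUBLICATIONS. Then $n_1n_2n_3\alpha=0$. If it is also orthogonal to the operation that sums everything and copies everywhere, then $n_1(n_1-1)n_2n_3\beta=0$. Hence the matrix vanishes. The entries with fewer nodes are detected first.*

### 3.3 Equivariant Linear Maps for Graphs

For matrices, EHGN sorts the operations into two families. Each operation is allowed whenever the axis types match.

**Contractions** send a matrix to itself, its row sums, its column sums, its total sum, its diagonal or its trace.

**Expansions** keep or transpose a matrix, copy a vector across rows or columns, fill a matrix with a scalar, or put a vector or a repeated scalar on the diagonal.

**Theorem 3.1** (EHGN, Theorem 3.1). *Every equivariant linear map between two edge types is a linear combination of contractions followed by expansions.*

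*Proof.* Apply Theorem 4.1 below with two input axes and two output axes. The partition $\mathbb H$ has either two blocks, with four choices of $\mathbb P$, or one block, with two choices. These are the six contractions. The partition $\mathbb K$ has either two blocks, of which $\iota$ hits two, one or none, or a single block, which $\iota$ hits or misses. These are the expansions. □

## 4 HETEROGENEOUS HYPERGRAPHS

Now let $\mathrm r$ and $\mathrm r'$ have arbitrary lengths. We consider partitions $\mathbb H$ of $\mathrm r$ in which each block contains positions of a single type, so that $\mathbb H$ is itself a typed set. For $g\in\mathbb I(\mathbb H)$, let $\bar g\in\mathbb I(\mathrm r)$ give each position the node that $g$ gives its block. The same conventions apply to partitions $\mathbb K$ of $\mathrm r'$. In coordinates, the four operations of EHGN are as follows.

**Extraction.** The tensor $\text{extract-diag}_{\mathbb H}(\mathbf X)$ has axes $\mathbb H$, and its entry at $g$ is $\mathbf X_{\bar g}$.

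**Pooling.** Let $\mathbf Z$ have axes $S$, and let $\mathbb P\subseteq S$. The tensor $\text{pool}_{\mathbb P}(\mathbf Z)$ has axes $S\setminus\mathbb P$, and its entry at $h$ is the sum of $\mathbf Z_g$ over all $g\in\mathbb I(S)$ that extend $h$.

**Broadcasting.** Let $\mathbf Z$ have axes $S$, and let $\iota:S\to S'$ be a type-preserving injection. The tensor $\text{broadcast}_\iota(\mathbf Z)$ has axes $S'$, and its entry at $h$ is $\mathbf Z_{h\iota}$.

**Placement.** Let $\mathbf Z$ have axes $\mathbb K$. The tensor $\text{place-diag}_{\mathbb K}(\mathbf Z)$ has axes $\mathrm r'$. Its entry at $\bar h$ is $\mathbf Z_h$, and its other entries are zero.

Each operation has a 0–1 matrix whose ones are specified by an equation between the input and output indices: $x=\bar g$, $g|_{S\setminus\mathbb P}=h$, $g=h\iota$ or $y=\bar h$. Applying $\pi$ to both indices does not change whether the equation holds, so all four operations are equivariant.

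Consider the layers
$$L(\mathbf X)=\sum_{\mathbb H,\mathbb P,\iota,\mathbb K}w_{\mathbb H,\mathbb P,\iota,\mathbb K}\;\text{place-diag}_{\mathbb K}\Big(\text{broadcast}_\iota\big(\text{pool}_{\mathbb P}(\text{extract-diag}_{\mathbb H}(\mathbf X))\big)\Big),\tag{2}$$
where $\mathbb P\subseteq\mathbb H$, the map $\iota:\mathbb H\setminus\mathbb P\to\mathbb K$ is a type-preserving injection, and the weights are real. This is Eq. (4) of EHGN. There, the broadcasting and reordering of axes are denoted by an intermediate type $\mathrm r''$. Our $\iota$ records explicitly the matching of axes that is counted in Appendix A of that paper.

**Theorem 4.1** (EHGN, Theorem 6.1). *For all node counts $n_1,\dots,n_d$ and all hyperedge types $\mathrm r,\mathrm r'$, a linear map from tensors with axes $\mathrm r$ to tensors with axes $\mathrm r'$ is equivariant if and only if it has the form of Eq. (2).*

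*Proof.* See Appendix A. □

## 5 CONCLUSIONS

The completeness of pooling and broadcasting rests on two facts about a type-preserving map on a set of nodes. If it is injective, it extends to a permutation. Otherwise, its image has fewer nodes. A single inner product turns these facts into the theorem. The argument uses real scalars, which is the setting of EHGN. The longer change-of-basis argument remains useful for working over other fields and for obtaining closed formulas for the weights.

## REFERENCES

Marjan Albooyeh, Daniele Bertolini, and Siamak Ravanbakhsh. Incidence networks for geometric deep learning. arXiv:1905.11460, 2019.

Anonymous. Equivariant heterogeneous graph networks. Manuscript under double-blind review.

Jonathan Comes and Victor Ostrik. On blocks of Deligne's category Rep($S_t$). *Advances in Mathematics*, 226, 2011. arXiv:0910.5695.

Charles Godfrey, Michael G. Rawson, Davis Brown, and Henry Kvinge. Fast computation of permutation equivariant layers with the partition algebra. arXiv:2303.06208, 2023.

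Devon Graham, Junhao Wang, and Siamak Ravanbakhsh. Equivariant entity-relationship networks. arXiv:1903.09033, 2019.

Tom Halverson and Arun Ram. Partition algebras. *European Journal of Combinatorics*, 26(6):869–921, 2005.

Vaughan F. R. Jones. The Potts model and the symmetric group. In *Subfactors (Kyuzeso, 1993)*. World Scientific, 1994.

László Lovász. Operations with structures. *Acta Mathematica Academiae Scientiarum Hungaricae*, 18:321–328, 1967.

Laura Mančinska and David E. Roberson. Quantum isomorphism is equivalent to equality of homomorphism counts from planar graphs. arXiv:1910.06958, 2019.

Haggai Maron, Heli Ben-Hamu, Nadav Shamir, and Yaron Lipman. Invariant and equivariant graph networks. arXiv:1812.09902, 2018.

Horace Pan and Risi Kondor. Permutation equivariant layers for higher order interactions. In *AISTATS*, PMLR 151:5987–6001, 2022.

Edward Pearce-Crump. Connecting permutation equivariant neural networks and partition diagrams. arXiv:2212.08648, 2022.

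Dmitry Rybin, Ruoyu Sun, and Zhi-Quan Luo. Invariant layers for graphs with nodes of different types. arXiv:2302.13551, 2023.

Allan Zhou, Chelsea Finn, and James Harrison. Universal neural functionals. arXiv:2402.05232, 2024.

## A PROOF OF THEOREM 4.1

*Proof.* Maps of the form (2) are equivariant because the four operations are. We prove the converse.

**Each matrix position specifies an operation.** Given $a\in\mathbb I(\mathrm r)$ and $b\in\mathbb I(\mathrm r')$, let $A,B\subseteq\mathbb V$ be the sets of nodes occurring in them. Let $\mathbb H$ group the positions where $a$ has the same node, and let $\mathbb K$ do the same for $b$. Naming each block by its node identifies $\mathbb H$ with $A$ and $\mathbb K$ with $B$, so that $\bar g=ga$ and $\bar h=hb$. Take $\mathbb P=A\setminus B$, and let $\iota$ be the inclusion $A\cap B\to B$.

The resulting term of Eq. (2) adds $\mathbf X_{ga}$ to the output at $hb$, once for each pair $g\in\mathbb I(A)$, $h\in\mathbb I(B)$ agreeing on $A\cap B$. Such a pair is the same thing as a map $f\in\mathbb I(A\cup B)$. The matrix of this term is therefore
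$$T^{b,a}=\sum_{f\in\mathbb I(A\cup B)}E^{fb,fa},\tag{3}$$
where $E^{y,x}$ has a one at $(y,x)$ and zeros elsewhere.

**These operations span.** Let $L$ be equivariant, and subtract its orthogonal projection onto the span of all the $T^{b,a}$. The remainder $R$ is equivariant and orthogonal to every $T^{b,a}$. Suppose $R\ne0$, and choose an entry $R_{b,a}\ne0$ with $|A\cup B|$ as small as possible. Consider $f\in\mathbb I(A\cup B)$.

- If $f$ is not injective, then $(fb,fa)$ involves fewer nodes than $(b,a)$, so $R_{fb,fa}=0$.
- If $f$ is injective, extend it to a type-preserving permutation of $\mathbb V$ by matching the leftover nodes within each type. Then $R_{fb,fa}=R_{b,a}$ by Eq. (1).

Let $N$ be the number of injective $f$. The inclusion of $A\cup B$ in $\mathbb V$ is one of them, so $N\ge1$ and
$$0=\langle R,T^{b,a}\rangle=\sum_{f\in\mathbb I(A\cup B)}R_{fb,fa}=N\,R_{b,a}\ne0.\tag{4}$$
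This contradiction shows that $R=0$. Hence $L$ is a linear combination of the $T^{b,a}$, and so has the form of Eq. (2). □

## B THE NUMBER OF PARAMETERS

The proof above does not use the known parameter count. We record it here to identify a non-redundant set of terms in Eq. (2). Let $k_i$ be the total number of positions of type $i$ in $\mathrm r$ and $\mathrm r'$. Let $\left\{{k\atop j}\right\}$ be the number of partitions of a $k$-element set into $j$ blocks, with $\left\{{0\atop 0}\right\}=1$.

**Corollary B.1.** *Choose one pair $(b,a)$ from each orbit of the type-preserving permutations on $\mathbb I(\mathrm r')\times\mathbb I(\mathrm r)$. The corresponding operations $T^{b,a}$ form a basis of the equivariant linear maps. Their number is*
$$\prod_{i=1}^d\ \sum_{j=0}^{n_i}\left\{{k_i\atop j}\right\}.\tag{5}$$

*Proof.* Reindexing Eq. (3) by $f\mapsto f\pi$ gives $T^{\pi b,\pi a}=T^{b,a}$, so the chosen operations span by Appendix A. By Eq. (1), the dimension of the space is the number of orbits, so they form a basis. Since injections extend to permutations, two pairs lie in the same orbit exactly when they have the same equalities among their coordinates. For type $i$, the possible patterns are the partitions of $k_i$ positions into at most $n_i$ blocks. □

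When $n_i\ge k_i$ for every $i$, Eq. (5) equals $\prod_i\mathrm{Bell}(k_i)$, the count in EHGN. Otherwise it is smaller, and the terms of Eq. (2) still span but are linearly dependent.
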